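# Paying Only for Close Competitors: Faster Identification of Harmed Subgroups from Individual Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

When a reporting database monitors many subgroups, must each of them delay the discovery of the one being harmed? Dai, Gradu, Raji and Recht (2025) run one sequential test per group with a Bonferroni correction. Even with an optimal test for each of $K$ groups, this approach needs $\ln(K/\alpha)/\kappa$ reports in expectation, where $\kappa$ is the divergence of the harmed group from its null. We give a test that is anytime-valid for arbitrarily overlapping groups, and in which $\ln K$ is replaced by a charge for the groups that compete with the harmed one. The leading term of its stopping time is never larger than Bonferroni's and can be smaller by an unbounded factor. For equal base rates and one harmed group, we prove that this term is minimax optimal within a factor of two for every profile of null reporting rates. When the excess reporting is small and the null groups are separated from their boundary, we find the exact minimax constant and show that the test attains it.

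## 1 Introduction

An auditor who does not know who is being harmed has good reason to monitor many subgroups. But if most of them are plainly unaffected, why should they make it harder to confirm a problem for the rest?

Dai et al. (2025) model this task as a sequential test of whether a group is overrepresented among reports of adverse events. Their main guarantee (Theorem 4.4) concerns a betting test for $K$ groups at family-wise level $\alpha$. Its first alarm time $T$ satisfies

$$
\mathbb E[T]=O\left(\frac1{\omega_\star^2}+\frac{\ln K+\ln(1/\alpha)}{\omega_\star}\right),\tag{1}
$$

where $\omega_\star$ is the best growth rate of their bets. Sharper single-hypothesis tests replace $\omega_\star$ by a divergence $\kappa\ge\omega_\star$, and the first term by an iterated-logarithm term. They cannot remove $\ln K$: any test that gives a group level $\alpha/K$ needs at least $\ln(K/\alpha)/\kappa$ reports in expectation to flag it (Agrawal et al., 2026, Theorem 3.1).

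In this paper, we go below that limit by letting each group earn its share of $\alpha$ from the same reports that are used to test it. Section 3 gives the observation that makes this possible. Section 4 presents the test with its validity and power guarantees, and Section 5 gives lower bounds.

To illustrate, suppose that every null hypothesis allows a group a fraction $p$ of the reports. One group has fraction $m>p$, and the others have fraction $q<p$. Under the conditions of Theorem 5.2, both our test and the best valid test need, to first order,

$$
\min_{p\le y<m}\ \max\left\{\frac{\ln K}{\mathrm{kl}(y,q)},\ \frac{\ln(1/\alpha)}{\mathrm{kl}(m,p)-\mathrm{kl}(y,p)}\right\}
$$

reports in the worst case over overlaps. Taking $y=p$ shows that $\ln K$ is no longer divided by the small quantity $\kappa=\mathrm{kl}(m,p)$, and that it enters through a maximum instead of a sum.

### 1.1 Related work

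**Stopping times for one hypothesis.** Waudby-Smith et al. (2025) and Agrawal et al. (2026) obtain the optimal constant as $\alpha\to0$. Orabona (2026) also obtains the sharp iterated-logarithm term, whose necessity goes back to Farrell (1964). His test with a Bonferroni correction is the strongest baseline we know for this problem. Our test statistic is a standard mixture in the tradition of Robbins (1970); the threshold is the new part. Multi-stream tests of a global null (Bharti et al., 2026) address a different question, since they do not certify a particular group.

**Conservative nulls.** The closest methods are the conditional Bonferroni procedures of Zhao et al. (2019) and Ellis et al. (2020). They discard p-values above a cutoff, then pay for the cutoff and for the number of survivors. The same tradeoff appears in our bound. Those procedures use a fixed sample and can be invalid under negative dependence. The zoom correction of Zrnic and Fithian (2024) discounts uncompetitive candidates under arbitrary dependence, also with a fixed sample.

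**Selecting and testing on the same data.** Our construction draws on sample splitting (Cox, 1975), data carving (Fithian et al., 2014), and conditional calibration (Fithian and Lei, 2022). Sengupta and Janson (2026) learn weights in the linear model that are independent of their own null p-values, as ours are. We bring these ideas to overlapping groups monitored over time and determine the resulting stopping time.

**Sparse mixtures.** Our exact lower bound hides null groups below the detection boundary for sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). We use a Hellinger calculation in the manner of Cai and Wu (2014).

## 2 Model, Notation, and Preliminaries

**Reports and groups.** We use the model of Dai et al. (2025). Reports $X_1,X_2,\dots$ are i.i.d. with unknown law $\mu$. The family $\mathcal G$ consists of $K$ subsets of the feature space, which may overlap in any way. Write $\mu_G=\mu(G)$, and let $n_t^G$ count the reports from $G$ up to time $t$.

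**Hypotheses.** Each group has a known population share $\mu_G^0$. Given an overrepresentation factor $\beta$, its *boundary* is $p_G=\beta\mu^0_G$, assumed to lie in $(0,1)$. We call $G$ *null* if $\mu_G\le p_G$ and *harmed* otherwise. A test is *valid* if, under every $\mu$, the probability that it ever flags a null group is at most $\alpha$. Let $T_G$ be the time at which $G$ is flagged, and let $T=\min_GT_G$.

**Notation.** Let $\mathrm{kl}(x,z)$ be the divergence between Bernoulli laws, $\Theta(x,z)=\ln\frac{x(1-z)}{z(1-x)}$ the log odds ratio, and $b(s,a;x)=\binom sa x^a(1-x)^{s-a}$. When one harmed group $G$ is under discussion, we write

$$
p=p_G,\quad m=\mu_G,\quad \Delta=m-p,\quad \kappa=\mathrm{kl}(m,p),\quad g=\min\{\kappa,\Delta\},\quad \ell=\ln\ln(16/g).
$$

The rate in (1) is $\omega_\star=\max_G\omega_G$, where $\omega_G=\max_{\lambda\in[0,1]}\mathbb E\ln(1+\lambda(\mathbf 1[X_1\in G]-p_G))$. For a harmed group, the inequalities of Jensen and Gibbs give $\omega_G\le g$. Constants $C_\varepsilon$ depend only on $\varepsilon$.

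## 3 Ranking Groups Without Spending Evidence

The evidence against the null for $G$ depends on *whether* each report belongs to $G$. The remaining features of the reports are unused, and we use them to compare $G$ with its competitors.

**Rank weights.** Let $Z_H(x)=\operatorname{sign}(x-p_H)\,\mathrm{kl}(x,p_H)$, an increasing function of $x$. In a nonempty multiset $Y$ of reports, the *score* of a group $H$ is $Z_H$ evaluated at the fraction of $Y$ lying in $H$. Let $r_G(Y)$ be the number of groups whose score is at least that of $G$, and set

$$
w_G(Y)=\phi(r_G(Y)),\qquad \phi(r)=\frac1{2r(1+\ln r)^2},\qquad w_G(\emptyset)=\frac1K .
$$

Since $\phi$ is decreasing and $\sum_{r\ge1}\phi(r)\le1$, we always have $\sum_Gw_G(Y)\le1$.

**Rebalanced samples.** Fix $G$. Let $U_1,U_2,\dots$ be the successive reports inside $G$, and $V_1,V_2,\dots$ those outside it. If $\mu_G\in\{0,1\}$, fill the missing sequence with a fixed point and take the missing conditional law to be that point mass. Define

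$$
Y^G_{s,a}=\{U_1,\dots,U_a,V_1,\dots,V_{s-a}\},\qquad \mu^y=y\,\mu(\cdot\mid G)+(1-y)\,\mu(\cdot\mid G^c).
$$

**Proposition 3.1.** *The sequence $(\mathbf 1[X_t\in G])_{t\ge1}$ is independent of $(U,V)$. If $A\sim\mathrm{Bin}(s,y)$ is independent of the reports, then $Y^G_{s,A}$ is distributed as a multiset of $s$ independent draws from $\mu^y$. Consequently, for every $s\ge0$,*

$$
\sum_{G\in\mathcal G}\sum_{a=0}^s b(s,a;\mu_G)\,\mathbb E\,w_G(Y^G_{s,a})\le1.\tag{2}
$$

*Proof.* Take three independent i.i.d. sequences: Bernoulli($y$) coins, draws from $\mu(\cdot\mid G)$, and draws from $\mu(\cdot\mid G^c)$. At each step, output the next unused draw from the sequence chosen by the coin. The outputs are i.i.d. with law $\mu^y$. The case $y=\mu_G$ gives the first claim and the law of $(U,V)$, and the general case then gives the second. The left side of (2) therefore equals $\mathbb E\sum_Gw_G(\{X_1,\dots,X_s\})$, which is at most one. ∎

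Inequality (2) suggests a way to divide $\alpha$ among the groups, but it involves the unknown $\mu_G$. We will substitute $p_G$, and admit each term only when the reports have paid for this substitution.

## 4 Identifying Harmed Subgroups with Learned Thresholds

**Updating the test statistic.** We use a mixture of constant bets,

$$
W_t^G=\sum_{i,J\ge1}\phi(i)\phi(J)\prod_{u=1}^t\left(1+e^{-i/J}\,\frac{\mathbf 1[X_u\in G]-p_G}{p_G}\right).
$$

When $\mu_G=p_G$, this is a nonnegative martingale with initial value at most one.

**Setting the threshold.** A pair of integers $(s,a)$ with $0\le a\le s$ is *unlocked* for $G$ at time $t$ if

$$
t-n_t^G\ge s-a\qquad\text{and}\qquad n_t^G-p_Gt\ge a-p_Gs.\tag{3}
$$

These conditions imply $n_t^G\ge a$, so $Y^G_{s,a}$ has been observed. They also say that $G$ makes up at least a fraction $p_G$ of the reports left out of $Y^G_{s,a}$.

Let $\pi_0=\frac12$. For $s\ge1$, let $\pi_s$ be the sum of $\frac12\phi(j)\phi(J)$ over all $j,J\ge1$ with $\lceil e^{j/J}\rceil=s$. Then $\sum_s\pi_s\le1$. The *share* of $G$ at time $t$ is

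$$
\Pi_t^G=\sum_{(s,a)\text{ unlocked}}\pi_s\,b(s,a;p_G)\,w_G(Y^G_{s,a}).
$$

> **Algorithm 1.** After each report, compute $W_t^G$ and $\Pi_t^G$ for every $G\in\mathcal G$. Flag $G$ if $\Pi_t^G\,W_t^G\ge1/\alpha$.

A Bonferroni correction would use the constant share $1/K$. Algorithm 1 is deterministic and needs no additional inputs.

**Theoretical guarantees.** We first show that learning the shares preserves validity in finite samples. Omitted proofs are in Appendix A.

**Theorem 4.1 (Validity).** *For every $\mathcal G$ and $\mu$, the expected number of null groups that Algorithm 1 ever flags is at most $\alpha$. In particular, Algorithm 1 is valid.*

To state the power guarantee, fix a harmed group $G$ with $m<1$. For $y\in[p,m]$ and real $s>0$, let

$$
d_H(y)=\inf\{\mathrm{kl}(x,\mu^y_H):x\in[0,1],\ Z_H(x)\ge\mathrm{kl}(y,p)\},\qquad N(s,y)=\sum_{H\in\mathcal G}e^{-s\,d_H(y)},
$$

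with $\inf\emptyset=\infty$. The quantity $N(s,y)\in[1,K]$ counts the competitors of $G$. By the Chernoff bound, it is an upper bound on the expected number of groups that score at least $\mathrm{kl}(y,p)$ in $s$ draws from $\mu^y$. Define

$$
t^\star_G=\inf_{s>0,\ y\in[p,m]}\max\left\{\frac{\ln(1/\alpha)+s\,\mathrm{kl}(y,p)+\ln N(s,y)}{\kappa},\ \ \frac{1-y}{1-m}\,s\right\}.\tag{4}
$$

**Theorem 4.2 (Power).** *For every $\varepsilon\in(0,\frac12]$ and every harmed group $G$ with $m\le1-\varepsilon$, Algorithm 1 satisfies*

$$
\mathbb E[T]\le\mathbb E[T_G]\le(1+\varepsilon)\left(t_G^\star+\frac{2\ell}{\kappa}\right)+\frac{C_\varepsilon}{g}.\tag{5}
$$

*With no restriction on $m$, it also satisfies*

$$
\mathbb E[T_G]\le(1+\varepsilon)\,\frac{\ln(K/\alpha)+\ell}{\kappa}+\frac{C_\varepsilon}g.\tag{6}
$$

Since $\omega_G\le g\le\kappa$, bound (6) implies (1). Our main result is (5), in which $K$ and $\alpha$ appear only through $t_G^\star$. Three choices in (4) help to interpret it.

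- Letting $s\to0$ gives $t^\star_G\le\ln(K/\alpha)/\kappa$, the Bonferroni limit.
- Taking $y=m$ gives $s+\ln(N(s,m)/\alpha)/\kappa$. This is the cost of screening on $s$ reports and testing on fresh ones, with the best $s$ for the instance.
- Taking $y=p$ makes the term $s\,\mathrm{kl}(y,p)$ vanish. Screening and testing then share the same reports, and only the larger of their costs is paid.

**Corollary 4.3.** *Suppose that $K\ge2$ and that all but $k$ of the groups are null with $\mathrm{kl}(p_H,\mu_H)\ge D>0$. Then*

$$
t_G^\star\le\frac{\ln((k+1)/\alpha)}{\kappa}+\frac{\ln K}{D}.
$$

*Proof.* Take $y=m$ and $s=(\ln K)/D$. Each of these null groups has $d_H(m)\ge D$, so $N(s,m)\le k+1$. ∎

The second term does not grow as $G$ approaches its boundary. The improvement over Bonferroni is therefore unbounded as $K\to\infty$ and $\kappa/D\to0$ with $k$ and $\alpha$ fixed.

**Remark 4.4.** The proof of Theorem 4.1 allows any mixture of nonnegative constant bets in place of $W^G$. Such a mixture exceeds one only when $n_t^G\ge p_Gt$. In that case $(0,0)$ is unlocked and $\Pi_t^G\ge1/(2K)$. On every sample path, our test thus stops no later than the Bonferroni test at level $\alpha/2$ with the same mixture. Averaging $W^G$ with the mixture of Orabona (2026) retains both Theorem 4.2 and his sharp asymptotic bound.

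## 5 Limits on the Speed of Any Valid Test

Could another test avoid the remaining cost of multiplicity? We study this question for $K\ge2$ groups with a common boundary $p$. To allow every pattern of overlap, we identify a report with its membership vector in $\{0,1\}^K$. Fix a *profile*

$$
\tfrac12\ge m>p=q_1\ge q_2\ge\dots\ge q_K>0.
$$

Let $\mathcal P$ be the set of laws under which one group has rate $m$ and the other rates, in decreasing order, are at most $q_2,\dots,q_K$. Define

$$
\mathrm{OPT}=\inf_{\text{valid tests}}\ \sup_{\mu\in\mathcal P}\mathbb E_\mu[T].
$$

The competing tests may be randomized and may know the profile. Let $\mathrm{ALG}$ be the same supremum for Algorithm 1, which does not know it.

**Theorem 5.1 (Every profile).** *Let $t_{\rm low}=\max_{1\le k\le K}\ln(k/\alpha)/\mathrm{kl}(m,q_k)$. Then $\mathrm{OPT}\ge(1-\alpha)t_{\rm low}-(\ln2)/\kappa$. For every $\varepsilon\in(0,\frac12]$,*

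$$
\mathrm{ALG}\le(1+\varepsilon)\left(\frac{\ln(1/\alpha)}\kappa+\max_{1\le k\le K}\frac{\ln k}{\mathrm{kl}(m,q_k)}\right)+\frac{C_\varepsilon\ell}{g}\le2(1+\varepsilon)\,t_{\rm low}+\frac{C_\varepsilon\ell}{g}.
$$

Thus the group of rank $k$ costs $\ln k$ divided by its own divergence from the harmed group. For small $\alpha$, the leading terms match when either summand dominates. The next result closes the factor of two when the null groups are at least as far below the boundary, in log odds, as the harmed group is above it.

**Theorem 5.2 (Exact constant).** *Let $0<\alpha\le\varepsilon\le\frac1{16}$. Suppose that $\Theta(m,p)\le\Theta(p,q_2)$ and $\Delta\le\varepsilon\min\{1,\ln(p/q_2)\}$. Define*

$$
t_{\rm opt}=\min_{p\le y<m}\max\left\{\max_{2\le k\le K}\frac{\ln k}{\mathrm{kl}(y,q_k)},\ \frac{\ln(1/\alpha)}{\kappa-\mathrm{kl}(y,p)}\right\}.
$$

*Then*

$$
(1-5\varepsilon)\,t_{\rm opt}-\frac{C_\varepsilon}g\ \le\ \mathrm{OPT}\ \le\ \mathrm{ALG}\ \le\ (1+25\varepsilon)\,t_{\rm opt}+\frac{C_\varepsilon\ell}g .
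$$

No relation between $K$ and $\alpha$ is required. If $\beta>1$ and the null groups report at no more than their population share, both conditions on the profile hold for all sufficiently small $\Delta$.

**Example.** Let $\beta=2$ and $K=\alpha^{-3}$. Suppose that one group reports at three times the common population share $\mu^0$, and the rest report at exactly that share. As $\mu^0\to0$, the leading terms in units of $\ln(1/\alpha)/\mu^0$ are as follows.

| Best Bonferroni test | Bound (4) with $y=m$ | Algorithm 1 and OPT | Harmed group known in advance |
|:-:|:-:|:-:|:-:|
| 18.5 | 6.9 | 5.0 | 4.6 |

## 6 Discussion

A reporting database can monitor many overlapping groups while paying mainly for those that resemble the harmed one. Our upper bound holds for arbitrary base rates and any number of harmed groups. The lower bounds cover equal base rates and one harmed group, and outside the conditions of Theorem 5.2 they can leave a factor of two. We have not optimized $C_\varepsilon$ or evaluated the test on real reports, so the gain at moderate $K$ remains to be measured. Finally, Proposition 3.1 relies on i.i.d. reports, and drifting report distributions would need a different argument.

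## A Omitted Proofs

### A.1 Omitted proof for validity

*Proof of Theorem 4.1.* Fix a null group $G$, write $p=p_G$, and drop the superscript $G$. With the convention $0^0=1$, let

$$
L(t,n)=\left(\frac{\mu_G}p\right)^n\left(\frac{1-\mu_G}{1-p}\right)^{t-n}.
$$

Suppose that $(s,a)$ is unlocked at time $t$, and put $i=n_t-a$ and $j=(t-n_t)-(s-a)$. By (3), $j\ge0$ and $(1-p)i\ge pj$. Hence $x\mapsto x^i(1-x)^j$ is nondecreasing on $[0,p]$. Since $\mu_G\le p$, this gives $L(t,n_t)\le L(s,a)$. Also $L(s,a)\,b(s,a;p)=b(s,a;\mu_G)$. Therefore, for every $t$ and every membership sequence,

$$
L(t,n_t)\,\Pi_t\le\overline\Pi_G:=\sum_{s\ge0}\pi_s\sum_{a=0}^sb(s,a;\mu_G)\,w_G(Y_{s,a}).
$$

Now condition on $(U,V)$, which fixes $\overline\Pi_G$. By Proposition 3.1, the membership indicators remain i.i.d. Bernoulli($\mu_G$), and $T_G$ is a stopping time for them. Let $\mathbb E_p$ denote expectation with the same $(U,V)$ and i.i.d. Bernoulli($p$) indicators. Changing measure and using $1\le\alpha\Pi_{T_G}W_{T_G}$ on $\{T_G<\infty\}$, we get

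$$
\Pr[T_G<\infty\mid U,V]=\mathbb E_p\big[L(T_G,n_{T_G});\,T_G<\infty\big]\le\alpha\,\overline\Pi_G\,\mathbb E_p\big[W_{T_G};\,T_G<\infty\big]\le\alpha\,\overline\Pi_G .
$$

The last step is optional stopping for a nonnegative martingale. Take expectations and sum over the null groups. By (2) and $\sum_s\pi_s\le1$, the total is at most $\alpha$. ∎

### A.2 Omitted proofs for power

We begin with two helper results. In this subsection $\delta\in(0,\frac14]$ and $J=\lceil1/\delta\rceil$. Constants $C$ depend only on $\delta$, and $O(\delta)$ hides an absolute constant. We repeatedly use $\phi(r)\ge r^{-1-\delta}/C$.

**Lemma A.1.** *For $0<z<x\le1$, we have $\mathrm{kl}(x,z)\ge\frac12(x-z)\ln(x/z)$. For a harmed group,*

$$
\ln\frac mp\le\frac{2\kappa}\Delta,\qquad \Delta\,\Theta(m,p)\le\frac{2\kappa}{1-m}\ \ \text{if }m<1,\qquad x(1-x)\le\frac{2\Delta^2}g\ \ \text{for }x\in[p,m].
$$

*Proof.* We have $\mathrm{kl}(x,z)=\int_z^x\frac{x-u}{u(1-u)}\,du\ge\int_z^x\frac{x-u}u\,du$. Both $x-u$ and $1/u$ are decreasing, so Chebyshev's integral inequality gives the first claim, and hence the bound on $\ln(m/p)$. Next, $\Theta(m,p)=\int_p^m\frac{du}{u(1-u)}\le\frac{\ln(m/p)}{1-m}$. Finally, the chi-square bound $\kappa\le\Delta^2/(p(1-p))$ gives $x(1-x)\le p(1-p)+\Delta\le\Delta^2/\kappa+\Delta\le 2\Delta^2/g$. ∎

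**Lemma A.2.** *If $n_t/t\ge m-\delta^2\Delta$, then $\ln W_t\ge(1-\delta)^3t\kappa-(1+\delta)\ell-C$. The expected number of times $t$ with $n_t/t<m-\delta^2\Delta$ is at most $4/(\delta^4g)$.*

*Proof.* Let $i$ be the least integer with $e^{-i/J}(1-p)\le(1-\delta)\Delta$, and put $x=p+e^{-i/J}(1-p)$. Then

$$
1\le i\le J\ln(16/g),\qquad (1-\delta)^2\Delta\le x-p\le(1-\delta)\Delta .
$$

The product indexed by $(i,J)$ in $W_t$ equals $\exp(t\,h(n_t/t,x))$, where

$$
h(z,x)=z\ln\frac xp+(1-z)\ln\frac{1-x}{1-p}.
$$

This function is affine and increasing in $z$, and $h(x,x)\ge0$. Since $n_t/t\ge(1-\delta)m+\delta x$, we get $h(n_t/t,x)\ge(1-\delta)h(m,x)$. The function $h(m,\cdot)$ is concave, with $h(m,p)=0$ and $h(m,m)=\kappa$, so $h(m,x)\ge(1-\delta)^2\kappa$. Moreover $-\ln(\phi(i)\phi(J))\le(1+\delta)\ell+C$. This proves the first claim.

The integral formula for $\mathrm{kl}$ and the last bound of Lemma A.1 give $\mathrm{kl}(m-\delta^2\Delta,m)\ge\delta^4g/4$. Summing the Chernoff bounds $e^{-t\delta^4g/4}$ over $t\ge1$ proves the second claim. ∎

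*Proof of Theorem 4.2.* If $n_t/t\ge m-\delta^2\Delta$, then $(0,0)$ is unlocked and $\Pi_t\ge1/(2K)$. Lemma A.2 then gives (6), with $\delta$ a small multiple of $\varepsilon$.

For (5), take $\delta\le\varepsilon$, so that $1-m\ge\delta$. Fix $s_0>0$ and $y\in[p,m]$. Let $\tau$ be the maximum in (4) at $(s_0,y)$, and let $N=N(s_0,y)$. Note that $s_0\le\tau$.

**Choosing a sample size.** Put

$$
s_1=\max\{s_0,\,16/(\delta^4g)\},\qquad j=\lceil J\ln s_1\rceil,\qquad s=\lceil e^{j/J}\rceil .
$$

Then $s_1\le s\le(1+3\delta)s_1\le(1+3\delta)s_0+C/g$. Also $j\le J\ln(16/g)\,(1+\ln(sg))$, so $\ln j\le\ell+\delta sg+C$. Since $g\le\kappa$,

$$
\ln(1/\pi_s)\le(1+\delta)\ell+2\delta s\kappa+C.\tag{7}
$$

**Choosing a window of counts.** Let $I$ be the set of integers $a\le s$ with $sy\le a\le sy+\delta^2s\Delta$. Let $A\sim\mathrm{Bin}(s,y)$ and $\rho=\Pr[A\in I]$.

Greenberg and Mohri (2014) prove that $\Pr[A\ge sy]>\frac14$ whenever $sy>1$. If $sy\le1$, the same probability is at least $1-e^{-sy}\ge sy/2$. By Chebyshev's inequality and Lemma A.1,

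$$
\Pr[A>sy+\delta^2s\Delta]\le\frac{y(1-y)}{\delta^4s\Delta^2}\le\min\left\{\frac2{\delta^4sg},\ \frac{sy}{\delta^4(s\Delta)^2}\right\}\le\frac18\min\{1,sy\}.
$$

Since $s\ge1/m$, we obtain $\rho\ge\frac18\min\{1,sy\}\ge p/(8m)$. Lemma A.1 now gives

$$
\ln(1/\rho)\le5\kappa/g.\tag{8}
$$

For $a\in I$, the same lemma gives $(a-sy)\Theta(y,p)\le\delta^2s\Delta\,\Theta(m,p)\le2\delta s\kappa$. Therefore

$$
b(s,a;p)=b(s,a;y)\,e^{-s\,\mathrm{kl}(y,p)-(a-sy)\Theta(y,p)}\ge b(s,a;y)\,e^{-s\,\mathrm{kl}(y,p)-2\delta s\kappa}.\tag{9}
$$

**Bounding the share.** Define the average rank

$$
\bar r=\frac1\rho\sum_{a\in I}b(s,a;y)\,r_G(Y_{s,a}).
$$

For $a\in I$, the score of $G$ in $Y_{s,a}$ is at least $\mathrm{kl}(y,p)$. Its rank is thus at most the number of groups scoring at least $\mathrm{kl}(y,p)$. By Proposition 3.1 and a Chernoff bound for each group, $\mathbb E[\rho\bar r]\le N(s,y)\le N$. Setting $\xi=\rho\bar r/N$, we have $\mathbb E\xi\le1$ and $\ln\bar r\le\ln(N/\rho)+\xi$.

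Suppose that every $(s,a)$ with $a\in I$ is unlocked at time $t$. By (9) and the convexity of $r\mapsto r^{-1-\delta}$,

$$
\Pi_t\ge\pi_s\,\rho\,e^{-s\,\mathrm{kl}(y,p)-2\delta s\kappa}\,\bar r^{-1-\delta}/C .
$$

We combine this with (7), (8), the upper bound on $s$, and the definition of $\tau$. Using $\mathrm{kl}(y,p)\le\kappa$ and $s_0\le\tau$, we get

$$
\ln\frac1{\alpha\Pi_t}\le(1+O(\delta))\,\kappa\tau+(1+\delta)\ell+2\xi+\frac{C\kappa}g.\tag{10}
$$

**Expected stopping time.** Call $t$ *good* if $m-\delta^2\Delta\le n_t/t\le m+\delta(1-m)$. By the multiplicative Chernoff bound, the upper inequality fails with probability at most $e^{-\delta^2t(1-m)/2}\le e^{-\delta^3t/2}$. With Lemma A.2, the expected number of times that are not good is at most $C/g$.

If $t$ is good and $t\ge\frac{s(1-y)}{(1-\delta)(1-m)}$, then for every $a\in I$,

$$
t-n_t\ge s(1-y)\ge s-a,\qquad n_t-pt\ge(1-\delta^2)t\Delta\ge(1+\delta)s\Delta\ge a-ps .
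$$

So the whole window is unlocked and (10) applies. The required lower bound on $t$ is at most $(1+O(\delta))\tau+C/g$. By (10) and Lemma A.2, the flagging condition therefore holds at every good time $t\ge t_1$, where

$$
t_1=(1+O(\delta))\left(\tau+\frac{2\ell}\kappa\right)+\frac{C(1+\xi)}g .
$$

On every path, $T_G$ is at most $\lceil t_1\rceil$ plus the number of times that are not good. Take expectations, choose $\delta$ to be a small multiple of $\varepsilon$, and take the infimum over $(s_0,y)$. ∎

### A.3 Omitted proofs for optimality

In both lower bounds, the coordinates of a report are independent given their rates, and coordinates $k+1,\dots,K$ are zero. For $i\le k$, let $P_i$ give group $i$ rate $m$ and the other $k-1$ groups rate $q_k$. Then $P_i\in\mathcal P$. Let $F_i$ be the event that $T<\infty$ and group $i$ is the only group flagged at time $T$. These events are disjoint.

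*Proof of Theorem 5.1.* **Lower bound.** Fix $k$ and a valid test, and let $Q$ give the first $k$ groups rate $q_k$. Every group is null under $Q$, so $Q(F_i)\le\alpha/k$ for some $i\le k$. We may assume $\mathbb E_{P_i}T<\infty$, and validity then gives $P_i(F_i)\ge1-\alpha$.

For an integrable stopping time, the expected sample size times the divergence per observation is at least the binary divergence between the two probabilities of any event determined at that time (Kaufmann et al., 2016, Lemma 1). Thus

$$
\mathbb E_{P_i}[T]\,\mathrm{kl}(m,q_k)\ge\mathrm{kl}(P_i(F_i),Q(F_i))\ge(1-\alpha)\ln(k/\alpha)-\ln2 .
$$

Use $\mathrm{kl}(m,q_k)\ge\kappa$ and maximize over $k$.

**Upper bound.** In (4), take $y=m$ and $s=(1+\varepsilon)\max_k\ln k/\mathrm{kl}(m,q_k)$. The group $H$ with the $k$th largest rate, $k\ge2$, has $d_H(m)\ge\mathrm{kl}(m,q_k)$. Hence $N(s,m)\le\sum_{k\ge1}k^{-1-\varepsilon}\le1+1/\varepsilon$. Apply (5) and rescale $\varepsilon$. Each of the two summands in the statement is at most $t_{\rm low}$. ∎

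*Proof of Theorem 5.2.* **Upper bound.** Fix $\mu\in\mathcal P$ with harmed group $G$, and let $y$ attain the minimum defining $t_{\rm opt}$. Let $H$ have the $k$th largest rate, $k\ge2$, and write $q=q_k$. Since $y\le m\le\frac12$ and $2\Delta\le\ln(p/q_2)$,

$$
\mu_H^y\le\frac{1-y}{1-m}\,\mu_H\le q':=(1+2\Delta)q\le p .
$$

So $d_H(y)\ge\mathrm{kl}(y,q')$. By the assumption on $\Delta$ and Lemma A.1,

$$
\mathrm{kl}(y,q)-\mathrm{kl}(y,q')=\int_q^{q'}\frac{y-u}{u(1-u)}\,du\le4\Delta(y-q)\le4\varepsilon(y-q)\ln\frac yq\le8\varepsilon\,\mathrm{kl}(y,q).
$$

Take $s=\frac{1+\varepsilon}{1-8\varepsilon}t_{\rm opt}$. Then $s\,d_H(y)\ge(1+\varepsilon)\ln k$, so $N(s,y)\le1+1/\varepsilon$. We also have $\ln(1/\alpha)+s\,\mathrm{kl}(y,p)\le s\kappa$ and $\frac{1-y}{1-m}\le1+2\varepsilon$. Hence $t_G^\star\le(1+2\varepsilon)s+C_\varepsilon/\kappa$. Apply (5), noting that $(1+\varepsilon)^2(1+2\varepsilon)/(1-8\varepsilon)\le1+25\varepsilon$.

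**Lower bound.** The first entry of the maximum defining $t_{\rm opt}$ is continuous and decreasing in $y$. The second is continuous and increases to infinity. If the second is at least the first at $y=p$, then $t_{\rm opt}=\ln(1/\alpha)/\kappa$ and Theorem 5.1 suffices. Otherwise the entries cross, so there are $y\in(p,m)$ and $k\ge2$ such that, with $q=q_k$,

$$
t_{\rm opt}\,\mathrm{kl}(y,q)=\ln k,\qquad t_{\rm opt}\,(\kappa-\mathrm{kl}(y,p))=\ln(1/\alpha).\tag{11}
$$

We may assume that $g\,t_{\rm opt}$ exceeds a large constant depending on $\varepsilon$, since the claim is otherwise trivial. Fix a valid test and set

$$
t=\lfloor(1-2\varepsilon)t_{\rm opt}\rfloor,\qquad \eta=\frac{\varepsilon^2}{2k}\,e^{t_{\rm opt}\mathrm{kl}(y,p)}\le\frac{\varepsilon^2}2,\qquad E_i=F_i\cap\{T\le t\}.
$$

*Planting groups on the boundary.* Let $Q$ be the following mixture. Before sampling, each of the first $k$ groups independently receives rate $p$ with probability $\eta$, and rate $q$ otherwise. Let $Q_i$ be $Q$ conditioned on group $i$ receiving rate $p$. Every group is null in every component, so $\alpha\ge\sum_iQ(E_i)\ge\eta\sum_iQ_i(E_i)$. By (11), some $i\le k$ has

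$$
Q_i(E_i)\le\frac\alpha{k\eta}=\frac2{\varepsilon^2}\,e^{-\kappa t_{\rm opt}}.
$$

*Making one of them harmed.* Obtain $Q_i'$ from $Q_i$ by raising the rate of group $i$ to $m$. Under $Q_i'$, the log likelihood ratio against $Q_i$ of the first $t$ reports has mean $t\kappa$. By Lemma A.1, its variance is $tm(1-m)\Theta(m,p)^2\le32t\kappa^2/g$. Split $E_i$ according to whether this log ratio exceeds $(1-\varepsilon)\kappa t_{\rm opt}$. Chebyshev's inequality gives

$$
Q_i'(E_i)\le\frac2{\varepsilon^2}\,e^{-\varepsilon\kappa t_{\rm opt}}+\frac{32}{\varepsilon^2g\,t_{\rm opt}}\le\varepsilon.\tag{12}
$$

*The other planted groups cannot be detected.* Let $L$ be the likelihood ratio of $t$ Bernoulli($p$) observations against $t$ Bernoulli($q$) observations. Put $v=\Theta(y,p)/\Theta(p,q)$. The separation assumption gives $v\in(0,1]$.

We have $\mathbb E_qL^{1+v}=\psi^t$ for a constant $\psi\ge1$. By the Gibbs variational formula,

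$$
\ln\psi=\max_{x\in[0,1]}\Big\{(1+v)\big(\mathrm{kl}(x,q)-\mathrm{kl}(x,p)\big)-\mathrm{kl}(x,q)\Big\}=v\,\mathrm{kl}(y,q)-(1+v)\,\mathrm{kl}(y,p),
$$

because the maximizer solves $\Theta(x,q)=(1+v)\Theta(p,q)$ and so equals $y$. By (11), $\psi^t\le k^ve^{-(1+v)t_{\rm opt}\mathrm{kl}(y,p)}$.

Under both $P_i$ and $Q_i'$, the membership sequences of different groups are independent. The two laws differ for $k-1$ groups, each with likelihood ratio $1+\eta(L-1)$ on the first $t$ reports. The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products and bounds the squared total variation distance. For $z\ge-1$, we have $(\sqrt{1+z}-1)^2\le\min\{|z|,z^2\}\le|z|^{1+v}$. Also $|L-1|^{1+v}\le1+L^{1+v}$. On the first $t$ reports, therefore,

$$
\mathrm{TV}(P_i,Q_i')^2\le k\,\eta^{1+v}\,\mathbb E_q|L-1|^{1+v}\le2k\,\eta^{1+v}\psi^t\le2\left(\frac{\varepsilon^2}2\right)^{1+v}\le\varepsilon^2 .
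$$

With (12), this gives $P_i(E_i)\le2\varepsilon$. Any other way of stopping by time $t$ flags a null group, so $P_i(T\le t)\le2\varepsilon+\alpha\le3\varepsilon$. We conclude that

$$
\mathbb E_{P_i}[T]\ge(1-3\varepsilon)(t+1)\ge(1-5\varepsilon)\,t_{\rm opt}.\qquad∎
$$
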